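# MONOTONICITY OF A DIRICHLET PROCESS IN ITS OWN MEAN

Claude

*Autonomous unpublished manuscript*

Let $\chi$ be a Dirichlet process on $\mathbb R$ whose parameter $\alpha$ has at least three support points and whose mean $Y$ exists. We ask whether a larger value of $Y$ makes the whole of $\chi$ larger, in the sense that the conditional laws can be coupled so that the random measures are almost surely ordered by likelihood ratio. Conditioning on $Y>y$ always gives a larger process than conditioning on $Y\le y$. The law given $Y\le y$ increases with $y$ if and only if the support of $\alpha$ has a least point, of mass at least 1. The law given $Y=y$ increases with $y$ if and only if the support has both a least and a greatest point, each of mass at least 1. In that case all the conditional laws can be realized on one random set of atoms, and raising the mean multiplies the weights by a nondecreasing function.

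*AMS 2020 subject classifications.* Primary 60G57, 60E15; secondary 62F15, 35J70.

*Key words and phrases.* Dirichlet process, random mean, likelihood ratio order, Efron's monotonicity theorem, Wright–Fisher operator.

## 0. Introduction.

This paper concerns the conditional law of a Dirichlet process $\chi$, with parameter $\alpha$, given its mean $Y=\int x\,\chi(dx)$. That law is needed whenever information about a population mean is combined with a Dirichlet prior, as in Kessler, Hoff and Dunson (2015). One would expect a larger mean to indicate a larger population distribution, both overall and within every range of values. Comparison within every range is what the likelihood ratio order expresses. Our question is for which $\alpha$ this expectation is correct.

Cifarelli and Regazzini (1990) determined the distribution function of $Y$. Write $\tau$ and $T$ for the infimum and supremum of the support of $\alpha$. Their Theorem 1 has two cases, according to whether or not the first of the following hypotheses holds.

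$(\mathrm H_-)$ $\ \tau>-\infty$ and $\alpha(\{\tau\})\ge1$.

$(\mathrm H_+)$ $\ T<\infty$ and $\alpha(\{T\})\ge1$.

In their work, $(\mathrm H_-)$ decides which inversion formula is applied to a Stieltjes transform. We show that it also has an exact probabilistic meaning. Suppose that $Y$ exists and that the support has at least three points. Call one random measure smaller than another if the two can be coupled so as to be ordered by likelihood ratio. Then $\chi$ given $Y\le y$ is always smaller than $\chi$ given $Y>y$. Next, $\chi$ given $Y\le y$ increases with $y$ if and only if $(\mathrm H_-)$ holds. Finally, $\chi$ given $Y=y$ increases with $y$ if and only if both hypotheses hold. Between its endpoints, $\alpha$ may be diffuse or have arbitrarily small atoms. The three properties are measure-valued forms of quadrant dependence, tail monotonicity and regression dependence; see Lehmann (1966) and Esary and Proschan (1972).

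The literature on Dirichlet means deals mainly with their marginal laws; see Lijoi and Regazzini (2004) and, recently, Mergny (2026). The comparison theorems of Yu (2011a) and Letac and Piccioni (2018) vary the parameter, whereas here the parameter is fixed and the value of $Y$ varies. The closest earlier result known to us is the theorem of Efron (1965): independent variables with log-concave densities increase stochastically with their sum. Saumard and Wellner (2018) extended it to certain dependent pairs.

Those theorems do not answer our question, even for finite support. A Dirichlet density is not log-concave if one of its parameters is below 1. Moreover, the likelihood ratio order requires all ratios of neighbouring weights to increase together, and the logarithms of consecutive ratios are negatively correlated. We therefore prove a stronger form of Efron's theorem for gamma variables. It controls their ratios, and only the variable with the largest scale needs to have shape at least 1. The method is to write a covariance in terms of the solution of a Poisson equation and to find the signs of its derivatives by a minimum principle, an idea taken from Helffer and Sjöstrand (1994). The passage to $Y$ uses the auxiliary variable of Hannum, Hollander and Langberg (1981).

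Section 1 fixes notation and describes the conditional laws. Section 2 treats gamma variables. Section 3 contains the main theorems, and Section 4 applies them to priors and posteriors.

## 1. Preliminaries.

Let $\alpha$ be a finite measure on $\mathbb R$ with total mass $\theta$, distribution function $A$ and support $S(\alpha)$. Unless the contrary is stated, we assume the following.

**Condition (∗).** *$S(\alpha)$ has at least three points, and $\int\log(1+|x|)\,\alpha(dx)<\infty$.*

The integral condition is equivalent to $\int|x|\,d\chi<\infty$ almost surely [Feigin and Tweedie (1989)]. With only two support points, $\chi$ is an increasing function of $Y$ and our question is trivial.

We use three standard facts [Ferguson (1973), Sethuraman (1994)].

1. The image of $\chi$ under a measurable map is a Dirichlet process whose parameter is the image of $\alpha$.
2. If $\alpha=\sum_1^m\alpha_j$, then $\chi$ is distributed as $\sum V_j\chi_j$. Here $\chi_j$ is a Dirichlet process with parameter $\alpha_j$, the vector $(V_j)$ is Dirichlet with parameters $\alpha_j(\mathbb R)$, and these objects are independent.
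3. $Y$ is distributed as $VX+(1-V)Y$, where $V\sim\mathrm{Beta}(1,\theta)$, $X\sim\alpha/\theta$ and $Y$ are independent. Hence the support of a Dirichlet mean contains the support of its parameter.

For probability measures on $\mathbb R$, write $P\le_{\rm lr}Q$ if they have densities $g_P,g_Q$, with respect to some measure, such that $g_Q/g_P$ is nondecreasing on $\{g_P+g_Q>0\}$. This is a partial order and is closed under weak convergence. It implies that $P(\cdot\mid C)$ is stochastically smaller than $Q(\cdot\mid C)$ for every Borel set $C$ charged by both. For these facts see Dümbgen and Mösching (2023, Section 2).

If $\Lambda$ and $\Lambda'$ are laws of random probability measures, write
$$\Lambda\preceq\Lambda'$$
when they admit a coupling $(\chi,\chi')$ with $\chi\le_{\rm lr}\chi'$ almost surely. By tightness of couplings, this relation is preserved under weak limits.

Suppose that $S(\alpha)=\{\xi_0<\dots<\xi_n\}$. Then $\chi$ is determined by the vector $q$ with coordinates
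$$q_i=\log\frac{\chi(\{\xi_i\})}{\chi(\{\xi_{i-1}\})},\qquad 1\le i\le n,$$
and $\le_{\rm lr}$ is the coordinatewise order on $q$. By a *test function* we mean a bounded, coordinatewise nondecreasing $C^1$ function with bounded gradient. By the theorem of Strassen (1965) and smoothing, two laws of $q$ admit an ordered coupling if and only if they order the expectations of all test functions.

**Lemma 1.** *Let $t\in(\tau,T)$, $\theta_-=A(t)$ and $\theta_+=\theta-A(t)$. Let $\chi_-$ and $\chi_+$ be the normalized restrictions of $\chi$ to $(-\infty,t]$ and $(t,\infty)$, with means $Y_-$ and $Y_+$. Then $\chi_-$ and $\chi_+$ are independent,*
$$\chi=\frac{(Y_+-Y)\chi_-+(Y-Y_-)\chi_+}{Y_+-Y_-},\tag{1.1}$$
*and the conditional density of $Y$ given $(\chi_-,\chi_+)$ is*
$$\frac{(Y_+-y)^{\theta_--1}(y-Y_-)^{\theta_+-1}}{B(\theta_-,\theta_+)\,(Y_+-Y_-)^{\theta-1}},\qquad Y_-<y<Y_+.\tag{1.2}$$
*In particular, $Y$ is absolutely continuous and charges every nondegenerate subinterval of $(\tau,T)$.*

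**Proof.** By fact 2, $\chi=V\chi_-+(1-V)\chi_+$ with an independent $V\sim\mathrm{Beta}(\theta_-,\theta_+)$. Change variable from $V$ to $Y$. By fact 3, the event $\{Y_-<y<Y_+\}$ has positive probability for each $y\in(\tau,T)$. □

For an interval $I$ charged by $Y$, let $\Lambda(I)$ denote the law of $\chi$ given $Y\in I$.

**Lemma 2.** *Under $(\mathrm H_-)$ and $(\mathrm H_+)$, $Y$ has a bounded, positive, continuous density $f$ on $(\tau,T)$. The law of $\chi$ given $Y=y$ has a weakly continuous version $\Lambda_y$, $\tau<y<T$. Under $\Lambda_y$, almost every measure is discrete, has mean $y$, and charges both $\tau$ and $T$. If $S(\alpha)$ is finite, then $y\mapsto\int F(q)\,d\Lambda_y$ is continuous for each test function $F$.*

**Proof.** Take $\tau=0$ and $T=1$. The measure $\alpha-\delta_0-\delta_1$ has mass $b=\theta-2>0$ and charges $(0,1)$. Let $\omega$ be a Dirichlet process with this parameter, and let $\zeta\in(0,1)$ be its mean. We may write $\chi=V_0\delta_0+V_1\delta_1+V\omega$, where $(V_0,V_1,V)$ is Dirichlet $(1,1,b)$ and independent of $\omega$.

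Since $Y=V_1+V\zeta$, the conditional density of $(V,Y)$ given $\omega$ is $b(b+1)v^{b-1}$ on the set
$$0<y<1,\qquad 0<v<M(y):=\min\Big\{\frac y\zeta,\frac{1-y}{1-\zeta}\Big\}.$$
Note that $M(y)\le1$. Thus $f(y)=(b+1)E\,M(y)^b$, and we may define $\Lambda_y$ by
$$f(y)\int\Phi\,d\Lambda_y=b(b+1)\,E\int_0^{M(y)}\Phi\big(v\omega+\{1-y-v(1-\zeta)\}\delta_0+\{y-v\zeta\}\delta_1\big)\,v^{b-1}dv.$$
The three coefficients inside $\Phi$ are positive on the range of integration. All the assertions follow from this formula and dominated convergence. □

## 2. Gamma variables conditioned on their sum.

In this section $X_0,\dots,X_k$ are independent gamma variables with shapes $a_i>0$ and rates $0<\lambda_0<\dots<\lambda_k$, and $Z=\sum X_i$. We assume throughout that
$$a_0\ge1.$$
The other shapes are arbitrary.

**Proposition 1.** *If $a_0\ge1$, then for every test function $F$ on $\mathbb R^{k+1}$,*
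$$E\Big[F\Big(\log\frac{X_0}{X_1},\dots,\log\frac{X_{k-1}}{X_k},\log X_k\Big)\,\Big|\,Z=s\Big]$$
*is nondecreasing in $s>0$.*

The case $k=0$ is trivial, so let $k\ge1$. Put $a=\sum a_i$ and $r_i=\lambda_i-\lambda_0$, so that $0=r_0<\dots<r_k$. On $\mathbb O=[0,\infty)^{k+1}\setminus\{0\}$ define
$$|x|=\sum x_i,\qquad \rho(x)=\sum r_ix_i/|x|.$$
Let $\nu$ be the Dirichlet law with parameters $(a_i)$ on the simplex $\mathbb S=\{x\in\mathbb O:|x|=1\}$. Given $Z=s$, the vector $(X_i/s)$ has law
$$\nu_s(dx)\propto e^{-s\rho(x)}\nu(dx).$$
Write $m_s=\int\rho\,d\nu_s$.

Functions on $\mathbb S$ are identified with their extensions to $\mathbb O$ that are homogeneous of degree zero. Smoothness is always meant up to the boundary. Set
$$\Delta=\sum_i(x_i\partial_i^2+a_i\partial_i),\qquad D=\sum_i r_ix_i\partial_i,\qquad \mathcal L_s=|x|\Delta-sD.$$
On $\mathbb S$, $\mathcal L_s$ is the Wright–Fisher operator with mutation and selection. In the affine coordinates $x_1,\dots,x_k$, the operator $\mathcal L_0$ takes the familiar form $\sum x_i(\delta_{ij}-x_j)\partial_i\partial_j+\sum(a_i-ax_i)\partial_i$.

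Let $\Gamma(u,v)=\sum_0^k x_i\,\partial_iu\,\partial_iv$ on $\mathbb S$. Euler's relation $\sum x_i\partial_iv=0$ gives $\Gamma(\rho,v)=Dv$. For $u\in C^1(\mathbb S)$ and $v\in C^2(\mathbb S)$,
$$\int u\,\mathcal L_sv\,d\nu_s=-\int\Gamma(u,v)\,d\nu_s.\tag{2.1}$$
For $s=0$ this is the usual integration by parts for the Dirichlet law. The general case follows on replacing $u$ by $ue^{-s\rho}$.

The next lemma belongs to the regularity theory developed in Epstein and Mazzeo (2013). We give a direct proof, which includes the dependence on $s$.

**Lemma 3.** *There is a continuous map $s\mapsto v_s$ from $[0,\infty)$ to $C^3(\mathbb S)$ such that*
$$\mathcal L_sv_s=\rho-m_s.\tag{2.2}$$
*Moreover, $v_0+\rho/a$ is constant.*

**Proof.** Let $\Pi_n$ consist of the polynomials on $\mathbb S$ of degree at most $n$ that are orthogonal in $L^2(\nu)$ to all polynomials of lower degree. The operator $\mathcal L_0$ is symmetric and does not raise degrees. Inspection of leading terms shows that it acts on $\Pi_n$ as multiplication by $-n(n+a-1)$. Let $\mathcal H^p$ be the Hilbert space of sums $u=\sum u_n$, $u_n\in\Pi_n$, with
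$$\sum(1+n)^{2p}\|u_n\|_2^2<\infty.$$

We first show that $\mathcal H^p$ embeds continuously in $C^3(\mathbb S)$ for large $p$. A polynomial $u$ of degree $n\ge1$ satisfies Markov's inequality $\|\nabla u\|_\infty\le Cn^2\|u\|_\infty$ on $\mathbb S$ [Wilhelmsen (1974)]. Hence $|u|\ge\|u\|_\infty/2$ on a set $(1-\varepsilon)x+\varepsilon\mathbb S$ with $\varepsilon=c/n^2$. Such a set has $\nu$-measure at least $c'\varepsilon^{a+k}$. It follows that $\|u\|_{C^3}\le C'(1+n)^N\|u\|_2$ for some fixed $N$. Any $p\ge N+1$ will therefore do, and we fix one.

Next,
$$2Du=\mathcal L_0(\rho u)-\rho\,\mathcal L_0u-u\,\mathcal L_0\rho.$$
Since $\rho$ and $\mathcal L_0\rho$ are affine on $\mathbb S$, this shows that $D$ maps $\Pi_n$ into $\Pi_{n-1}\oplus\Pi_n\oplus\Pi_{n+1}$. For $u\in\Pi_n$, the Cauchy–Schwarz inequality and (2.1) give
$$\|Du\|_2^2\le\|\Gamma(\rho,\rho)\|_\infty\,n(n+a-1)\,\|u\|_2^2.$$
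Thus $D$ is bounded from $\mathcal H^{p+1}$ to $\mathcal H^p$, and so it is compact from $\mathcal H^{p+2}$ to $\mathcal H^p$.

Consider the map
$$K_s(v,\kappa)=\mathcal L_sv+\kappa$$
from $\{v\in\mathcal H^{p+2}:\int v\,d\nu=0\}\times\mathbb R$ to $\mathcal H^p$. The map $K_0$ is an isomorphism and $K_s-K_0$ is compact. If $K_s(v,\kappa)=0$, then (2.1) with $u=1$ gives $\kappa=0$, and with $u=v$ it gives $v=0$. By the Fredholm alternative every $K_s$ is invertible, and the inverse is continuous in $s$.

Put $(v_s,\kappa_s)=K_s^{-1}\rho$. Integration against $\nu_s$ yields $\kappa_s=m_s$. The last assertion follows from $\mathcal L_0\rho=-a(\rho-m_0)$. □

For fixed $s$, define on $\mathbb O$
$$\Psi=\log|x|+sv_s,\qquad e_i=\partial_i\Psi.$$
As (2.6) below shows, $e_i$ acts as the growth rate of $\log X_i$ with respect to $\log s$.

**Lemma 4.** *For every $s>0$, $\ e_0>e_1>\dots>e_k>0$ on $\mathbb O$.*

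**Proof.** Since $\mathcal L_s\log|x|=a-1-s\rho$, equation (2.2) gives
$$|x|\Delta\Psi-sD\Psi=c(s):=a-1-sm_s\qquad\text{on }\mathbb O.\tag{2.3}$$

We claim that $c(s)>0$. Under $\nu_s$, condition on the proportions $x_1:\dots:x_k$. Then $s\rho=\kappa(1-x_0)$ for a constant $\kappa>0$, and $s\rho$ has density proportional to
$$z^{a-a_0-1}e^{-z}\cdot(1-z/\kappa)^{a_0-1}1_{\{z<\kappa\}},\qquad z>0.$$
Because $a_0\ge1$, the second factor is nonincreasing, and it is not constant. The conditional mean is therefore less than the gamma mean $a-a_0$. Hence $sm_s<a-a_0\le a-1$, as claimed.

Differentiate (2.3) with respect to $x_i$, and use (2.3) again to eliminate $\Delta\Psi$. This gives
$$|x|(\Delta+\partial_i)e_i-sDe_i-sr_ie_i+\frac1{|x|}\Big\{c(s)+s\sum_l r_lx_le_l\Big\}=0.\tag{2.4}$$

We use the following elementary observation. Suppose $g\in C^2(\mathbb O)$ is nonnegative and vanishes at a point. Then at that point, whether or not it lies on the boundary,
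$$x_l\partial_lg=0,\qquad \partial_lg\ge0,\qquad x_l\partial_l^2g\ge0\qquad\text{for all }l.$$
In particular, $Dg=0$ and $\Delta g\ge0$ there.

The quantity $\min_i\min_{\mathbb S}e_i$ is continuous in $s$ and equals 1 at $s=0$. Suppose it equals zero for some $s>0$. By homogeneity all the $e_l$ are then nonnegative on $\mathbb O$, and some $e_i$ vanishes at some point. At that point the left side of (2.4) is at least $c(s)/|x|>0$, a contradiction. So all the $e_i$ are positive for every $s$.

Now let $i<j$ and put $g=(\partial_i-\partial_j)v_s$, so that $e_i-e_j=sg$. Since $\partial_ie_j=\partial_je_i$, we have $\partial_ie_i-\partial_je_j=(\partial_i+\partial_j)(e_i-e_j)$. Subtracting the equations (2.4) for $i$ and $j$ gives, for $s>0$,
$$|x|(\Delta+\partial_i+\partial_j)g-sDg-sr_ig+(r_j-r_i)e_j=0.\tag{2.5}$$
The quantity $\min_{\mathbb S}g$ is continuous in $s$ and equals $(r_j-r_i)/a>0$ at $s=0$. Suppose it equals zero for some $s>0$. At a point where $g$ vanishes, the left side of (2.5) is at least $(r_j-r_i)e_j>0$, again a contradiction. Hence $g>0$ for every $s$. □

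**Proof of Proposition 1.** Write
$$\tilde F(x)=F\big(\log(x_0/x_1),\dots,\log(x_{k-1}/x_k),\log x_k\big),$$
and let $\tilde F_i=x_i\partial_i\tilde F$. These functions are bounded. The conditional expectation in question is $J(s)=\int\tilde F(sx)\,\nu_s(dx)$, and
$$sJ'(s)=\int\sum_i\tilde F_i(sx)\,d\nu_s-s\int\tilde F(sx)(\rho-m_s)\,d\nu_s.$$

Apply (2.1) and (2.2) to the function equal to $\tilde F(sx+\varepsilon\mathbf 1)$ on $\mathbb S$. By Euler's relation for $v_s$, any extension of this function may be used in computing $\Gamma$. Letting $\varepsilon\downarrow0$, bounded convergence gives
$$-\int\tilde F(sx)(\rho-m_s)\,d\nu_s=\int\sum_i\tilde F_i(sx)\,\partial_iv_s\,d\nu_s.$$
On $\mathbb S$ we have $e_i=1+s\,\partial_iv_s$. Let $F_0,\dots,F_k\ge0$ denote the partial derivatives of $F$ at the point corresponding to $sx$. Then
$$sJ'(s)=\int\sum_ie_i\,\tilde F_i(sx)\,d\nu_s=\int\Big\{\sum_{i<k}(e_i-e_{i+1})F_i+e_kF_k\Big\}\,d\nu_s,\tag{2.6}$$
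which is nonnegative by Lemma 4. □

Two further facts will be needed.

$R_1$. *If $a_0\ge1$, then $Z$ has a log-concave density.* This is clear for $k=0$. For $k\ge1$, the density at $s$ is proportional to
$$e^{-\lambda_0s}\int_{\{\sum e^{w_i}<s\}}\Big(s-\sum_1^ke^{w_i}\Big)^{a_0-1}\exp\Big\{\sum_1^k(a_iw_i-r_ie^{w_i})\Big\}\,dw.$$
The integrand, extended by zero, is jointly log-concave in $(s,w)$, and marginals of log-concave functions are log-concave [Prékopa (1973)]. The logarithmic substitution is a familiar device; compare Yu (2011b).

$R_2$. *If $Z_1,Z_2$ are independent with log-concave densities, and $H$ is bounded and nondecreasing in each argument, then $E[H(Z_1,Z_2)\mid Z_1+Z_2=z]$ is nondecreasing in $z$.* This is the theorem of Efron (1965) for two variables.

## 3. The order of the conditional laws.

For intervals, $I<J$ means that every point of $I$ is smaller than every point of $J$.

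**Theorem 1.** *Let $\chi$ be a Dirichlet process whose parameter satisfies Condition (∗).*

(i) *For every $y\in(\tau,T)$, $\ \Lambda((-\infty,y])\preceq\Lambda((y,\infty))$.*

(ii) *The map $y\mapsto\Lambda((-\infty,y])$ is nondecreasing on $(\tau,T)$ for $\preceq$ if and only if $(\mathrm H_-)$ holds. The map $y\mapsto\Lambda((y,\infty))$ is nondecreasing on $(\tau,T)$ if and only if $(\mathrm H_+)$ holds.*

(iii) *The relation $\Lambda(I)\preceq\Lambda(J)$ holds for all nondegenerate subintervals $I<J$ of $(\tau,T)$ if and only if both $(\mathrm H_-)$ and $(\mathrm H_+)$ hold.*

**Proof.** The reflection $x\mapsto-x$ reverses $\le_{\rm lr}$ and interchanges the two hypotheses. So only the first assertion of (ii) needs proof.

*Step 1: sufficiency in (iii), for finite support.* Let $S(\alpha)=\{\xi_0<\dots<\xi_n\}$, and assume both hypotheses. Then $\theta>2$. Fix a test function $F$ and put $\varphi(y)=\int F(q)\,d\Lambda_y$. It suffices to show that $\varphi$ is nondecreasing.

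By Lemma 2, $\varphi$ is continuous. It is also differentiable on each gap $(\xi_{j-1},\xi_j)$. To see this, apply Lemma 1 with $t$ in the gap, so that $Y_-\le\xi_{j-1}$ and $Y_+\ge\xi_j$. By (1.1), given $\chi_\pm$, the vector $q$ depends on $y$ only through the summand $\log\{(y-Y_-)/(Y_+-y)\}$ in $q_j$. This summand and the density (1.2) have bounded derivatives on compact subsets of the gap, uniformly in $\chi_\pm$. Hence $f$ and $f\varphi$ may be differentiated under the expectation.

It remains to prove $\varphi'(y)\ge0$ for a fixed $y\in(\xi_{j-1},\xi_j)$. Write $\chi(\{\xi_i\})=\gamma_i/G$, where the $\gamma_i$ are independent gamma variables with shapes $\alpha(\{\xi_i\})$ and rate 1. Their sum $G$ has shape $\theta$ and is independent of $\chi$. Put
$$X_i=|\xi_i-y|\,\gamma_i,\qquad Z_+=\sum_{i\ge j}X_i,\qquad Z_-=\sum_{i<j}X_i.$$
Then
$$Z_+-Z_-=G(Y-y),\tag{3.1}$$
which is the variable of Hannum, Hollander and Langberg (1981).

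Each of the independent lists $(X_n,X_{n-1},\dots,X_j)$ and $(X_0,X_1,\dots,X_{j-1})$ has increasing rates and begins with a variable of shape at least 1. Proposition 1 therefore applies to both. Up to an additive constant, $q_i=\log(X_i/X_{i-1})$. In terms of the two vectors of logarithms in Proposition 1:

- for $i>j$, $q_i$ is a coordinate of the first vector;
- for $i<j$, $q_i$ is minus a coordinate of the second;
- $q_j$ is the last coordinate of the first minus the last coordinate of the second.

Consequently $E[F(q)\mid Z_+,Z_-]$ is nondecreasing in $Z_+$ and in $-Z_-$. By $R_1$ and $R_2$, the function $E[F(q)\mid Z_+-Z_-=z]$ is nondecreasing in $z$.

By (3.1), a version of this function is $\varphi(y)+N(z)/p(z)$, where
$$p(z)=E\big[G^{-1}f(y+z/G)\big],\qquad N(z)=E\big[G^{-1}f(y+z/G)\{\varphi(y+z/G)-\varphi(y)\}\big].$$
Here $f$ and $\varphi$ are taken to be zero outside $(\tau,T)$. The functions $p>0$ and $N$ are continuous, so this version is nondecreasing everywhere. Since $N(0)=0$, we get $N(z)\ge0$ for $z>0$.

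Now $|f(y+u)\{\varphi(y+u)-\varphi(y)\}|\le C|u|$ for all $u$, and $EG^{-2}<\infty$ because $\theta>2$. Dominated convergence gives
$$0\le\lim_{z\downarrow0}N(z)/z=E[G^{-2}]\,f(y)\,\varphi'(y).$$

*Step 2: sufficiency in (ii), for finite support.* Assume $(\mathrm H_-)$ and take $c>T$. The parameter $\alpha+\delta_c$ satisfies both hypotheses. Its Dirichlet process is $\chi'=V\chi+(1-V)\delta_c$, with $V\sim\mathrm{Beta}(\theta,1)$ independent of $\chi$. The vector $q$ of $\chi$ is a subvector of the corresponding vector of $\chi'$.

Given $\chi$, the mean $Y'$ of $\chi'$ has density $\theta(c-y)^{\theta-1}(c-Y)^{-\theta}$ on $(Y,c)$. By Step 1,
$$E[F(q)\mid Y'=y]=\frac{E[F(q)(1-Y/c)^{-\theta};\,Y\le y]}{E[(1-Y/c)^{-\theta};\,Y\le y]}$$
is nondecreasing in $y\in(\tau,T)$ for all large $c$. Letting $c\to\infty$ shows that $E[F(q)\mid Y\le y]$ is nondecreasing.

*Step 3: assertion (i), for finite support.* Assume neither hypothesis. For large $c$, the parameter $\alpha+\delta_{-c}$ satisfies $(\mathrm H_-)$. Its process is $V\chi+(1-V)\delta_{-c}$, with $V$ as before. Its mean $Y'$ satisfies, for $y\in(\tau,T)$,
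$$\Pr(Y'\le y\mid\chi)=\min\Big\{1,\frac{y+c}{Y+c}\Big\}^{\theta}=1-\frac\theta c\,(Y-y)_++O(c^{-2}),$$
uniformly in $\chi$. Hence
$$E[F(q)\mid Y'\le y]=EF(q)-\frac\theta c\operatorname{Cov}\big(F(q),(Y-y)_+\big)+O(c^{-2}).$$
The left side is nondecreasing in $y$ by Step 2. Letting $c\to\infty$, we see that the covariance is nonincreasing in $y$. Since $Y$ has no atoms, its derivative in $y$ is $-\operatorname{Cov}(F(q),1_{\{Y>y\}})$. Therefore $E[F(q)\mid Y>y]\ge E[F(q)\mid Y\le y]$.

*Step 4: general parameters.* Let
$$\pi_N(x)=\max\{-N,\min\{N,\lfloor Nx\rfloor/N\}\}.$$
The image $\chi_N$ of $\chi$ under $\pi_N$ is a Dirichlet process whose parameter has finite support, with at least three points for large $N$. Since $\pi_N$ is nondecreasing, this parameter inherits whichever of $(\mathrm H_\pm)$ is satisfied by $\alpha$.

Almost surely, $\chi_N\to\chi$ weakly. The means $Y_N$ converge to $Y$, because $|\pi_N(x)|\le|x|+1$. As $Y$ has no atoms, the law of $\chi_N$ given $Y_N\in I$ converges weakly to $\Lambda(I)$ for every interval $I$ charged by $Y$. The relation $\preceq$ passes to the limit. This proves (i) and the sufficiency assertions.

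*Step 5: necessity.* Suppose that $(\mathrm H_-)$ fails. Choose $t>\tau$ such that $A(t)<1$ and at least two points of $S(\alpha)$ exceed $t$. In the notation of Lemma 1, $0<\theta_-<1$ and $Y_+$ is nondegenerate.

For $y\in(\tau,t)$, the law of $Y_+$ given $Y\le y$ is its unconditional law reweighted by
$$w_y(r)=E\int_{\{Y_-<z\le y\}}(r-z)^{\theta_--1}(z-Y_-)^{\theta_+-1}(r-Y_-)^{1-\theta}\,dz,\qquad r\ge t.$$
This function is positive and bounded by $B(\theta_-,\theta_+)$. Put $u(r)=(r-\tau)^{-\theta_+}$ if $\tau$ is finite, and $u(r)=1$ otherwise. For $\tau\le Y_-<z\le y$, the logarithmic derivative in $r$ of the integrand divided by $u(r)$ equals
$$-(1-\theta_-)\Big\{\frac1{r-z}-\frac1{r-Y_-}\Big\}-\theta_+\Big\{\frac1{r-Y_-}-\frac1{r-\tau}\Big\},$$
with the convention $1/\infty=0$. This expression is strictly negative. It is also at least $-\varepsilon(y)$, where
$$\varepsilon(y)=(1+\theta_+)\Big\{\frac1{t-y}-\frac1{t-\tau}\Big\}\longrightarrow0\qquad\text{as }y\downarrow\tau.$$
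Thus $g_y=w_y/u$ is strictly decreasing on $[t,\infty)$, and
$$e^{-\varepsilon(y)(r-t)}\le g_y(r)/g_y(t)\le1.\tag{3.2}$$

Let $E^*$ refer to the law of $Y_+$ reweighted by the bounded function $u$. Since $g_y$ is strictly decreasing and $Y_+$ is nondegenerate,
$$E[\arctan Y_+\mid Y\le y]=\frac{E^*[g_y(Y_+)\arctan Y_+]}{E^*g_y(Y_+)}<E^*\arctan Y_+.$$
By (3.2), the left side tends to the right side as $y\downarrow\tau$. So there are $y_1<y_2$ in $(\tau,t)$ with
$$E[\arctan Y_+\mid Y\le y_1]>E[\arctan Y_+\mid Y\le y_2].\tag{3.3}$$

But $Y_+$ is the mean of $\chi(\cdot\mid(t,\infty))$, which is nondecreasing for $\le_{\rm lr}$. Hence the first monotonicity in (ii) fails. The right side of (3.3) is a weighted average of the conditional expectations given $Y\in(\tau,y_1]$ and given $Y\in(y_1,y_2]$. So the relation in (iii) fails for these two intervals. By reflection, it also fails for some pair of intervals if $(\mathrm H_+)$ does not hold. □

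Under both hypotheses, the comparisons can all be realized at once.

**Theorem 2.** *Assume Condition (∗), $(\mathrm H_-)$ and $(\mathrm H_+)$. There are random probability measures $\chi_y$, $\tau<y<T$, on one probability space, such that $\chi_y$ has law $\Lambda_y$ and, almost surely:*

(i) *each $\chi_y$ is discrete with mean $y$, and all have the same set of atoms;*

(ii) *for all $y<y'$, $\ \chi_{y'}(dx)=h_{y,y'}(x)\,\chi_y(dx)$, where $h_{y,y'}$ is nondecreasing on $[\tau,T]$ and takes values in $(0,\infty)$.*

**Proof.** Shrinking the intervals in Theorem 1(iii) and using Lemma 2 gives $\Lambda_y\preceq\Lambda_{y'}$ for $y<y'$. Gluing these couplings gives an ordered coupling for any finite set of indices. The space of probability measures on $[\tau,T]$ is compact and the order is closed. By compactness, there is therefore an ordered coupling indexed by all the rationals in $(\tau,T)$.

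For irrational $y$, let $\chi_y$ be the weak limit of $\chi_{y'}$ as rational $y'$ decrease to $y$. The limit exists by stochastic monotonicity. It has mean $y$ and, by Lemma 2, law $\Lambda_y$. The whole family is ordered, since $\le_{\rm lr}$ is closed.

The measures with rational index charge both $\tau$ and $T$. Every $\chi_y$ lies stochastically between two of them, so it charges both endpoints too. For $y<y'$, the nondecreasing likelihood ratio of $\chi_{y'}$ to $\chi_y$ is therefore finite and positive at $\tau$ and at $T$, and hence in between. This proves (ii). In particular, all the $\chi_y$ are equivalent to a single discrete measure, which proves (i). □

The theorem applies to parameters with unbounded support through the truncated functional
$$U(t_1,t_2)=\int_{t_1}^{t_2}\chi((x,\infty))\,dx,$$
on which Cifarelli and Regazzini (1990) base their derivation.

**Corollary 1.** *Let $\alpha$ be any finite measure, with no moment condition. Let $t_1<t_2$ satisfy*
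$$\alpha((-\infty,t_1])\ge1,\qquad \alpha((t_1,t_2))>0,\qquad \alpha([t_2,\infty))\ge1.$$
*Then versions of the laws of $\chi$ given $U(t_1,t_2)=u$, for $0<u<t_2-t_1$, can be realized by random measures that have a common set of atoms and are nondecreasing in $u$ for $\le_{\rm lr}$.*

**Proof.** Let $\psi(x)=\max\{t_1,\min\{x,t_2\}\}$, and let $\chi'$ be the image of $\chi$ under $\psi$. The mean of $\chi'$ is $t_1+U(t_1,t_2)$, and its parameter satisfies the assumptions of Theorem 2. We have
$$\chi=\chi'(\{t_1\})\,\chi^{(1)}+\chi'(\,\cdot\cap(t_1,t_2))+\chi'(\{t_2\})\,\chi^{(2)},$$
where $\chi^{(1)}$ and $\chi^{(2)}$ are the normalized restrictions of $\chi$ to the two half-lines. By fact 2 they are independent of $\chi'$. Keep them fixed, and replace $\chi'$ by an independent family from Theorem 2. The resulting likelihood ratios are the nondecreasing functions $h_{y,y'}\circ\psi$. □

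## 4. Applications.

We first consider functionals of $\chi$ under the assumptions of Theorem 2. Along the path $y\mapsto\chi_y$, the following are simultaneously nondecreasing: every quantile, every integral $\int\psi\,d\chi_y$ of a nondecreasing function, and the conditional mean on every set charged by the measures. These quantities are therefore jointly stochastically increasing in $Y$. They include the conditional mean on $(t,\infty)$ studied by Cifarelli and Merlini (1979). By (3.3), that functional alone detects the failure of $(\mathrm H_-)$.

Under the same assumptions there is an exact metric statement. The distribution functions of $\chi_y$ and $\chi_{y'}$ are ordered, so their Kantorovich distance is
$$W_1(\chi_y,\chi_{y'})=\int\big|\chi_y((x,\infty))-\chi_{y'}((x,\infty))\big|\,dx=|y-y'|.$$
No coupling can do better, since $W_1$ is at least the difference of the means. Hence, if $\Phi$ is 1-Lipschitz for $W_1$, then $y\mapsto\int\Phi\,d\Lambda_y$ is 1-Lipschitz. The constant does not depend on $\alpha$.

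A second application, again under the assumptions of Theorem 2, concerns the priors of Kessler, Hoff and Dunson (2015). These keep the conditional laws $\Lambda_y$ and replace the law of $Y$ by a chosen law $\pi$ on $(\tau,T)$. We have
$$\int\Lambda_y\,\pi(dy)\preceq\int\Lambda_y\,\pi'(dy)$$
if and only if $\pi$ is stochastically smaller than $\pi'$. For sufficiency, evaluate the path $y\mapsto\chi_y$ at an ordered pair with marginals $\pi,\pi'$, independent of the path. For necessity, take means.

Next, consider the posterior given observations $\xi_1,\dots,\xi_n$, whose parameter is $\alpha+\sum\delta_{\xi_i}$. Suppose that $\alpha$ satisfies Condition (∗) and has unbounded support, as for a normal or Cauchy parameter. Then the property in Theorem 1(iii) fails for the prior and for every posterior, however large the sample. Corollary 1, on the other hand, applies whatever the prior, provided that $\min\xi_i\le t_1<t_2\le\max\xi_i$ and the posterior parameter charges $(t_1,t_2)$. Truncating the mean within the observed range thus restores monotonicity.

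In the limit of vanishing prior mass, with which Cifarelli and Regazzini (1990) conclude, the parameter is $\sum\delta_{\xi_i}$. This is the Bayesian bootstrap of Rubin (1981), and both hypotheses hold automatically. For $\xi_1<\dots<\xi_n$ and $n\ge3$, Theorem 2 becomes a statement about parallel sections of a simplex. The uniform laws on
$$\Big\{w\in[0,1]^n:\ \sum w_i=1,\ \sum\xi_iw_i=y\Big\},\qquad \xi_1<y<\xi_n,$$
can be coupled so that every ratio $w_{i+1}/w_i$ is nondecreasing in $y$.

All the positive statements above remain true when the likelihood ratio order is replaced by the weaker usual stochastic order. The necessity statements are proved only for the likelihood ratio order. We have not determined which parameters give monotonicity in the weaker sense.
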